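# THE WORST-CASE NUMBER OF CYCLES OF A TWO-LEVEL ALGORITHM FOR TWO-STAGE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Aonuma's two-level algorithm alternately optimizes the linking variables and changes the bases of two subproblems. We determine the order of its worst-case number of cycles in terms of the total number $N$ of critical regions of the subproblems. The programs are assumed non-degenerate, with a bounded range for the linking variables, and the bases are kept optimal for their subproblems. For two linking variables the answer is $\Theta(N\log N)$, although there may be quadratically many feasible pairs of regions. For a Beale-like variant, which changes only the first improvable subproblem, it is $\Theta(N^2)$. For three or more linking variables the algorithm itself can take $\Theta(N^2)$ cycles under a least-index rule. The proof also gives a tight $\Theta(n\log n)$ bound for a level of $n$ red and blue segments when segments of the same colour are disjoint.

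## 1. Introduction.

Consider two planning periods that are connected by a vector $y$ of $m$ linking variables:

$$
[P]:\qquad
\begin{aligned}
&\text{Maximize} && c^0y+c^1x^1+c^2x^2\\
&\text{s.t.} && A^ix^i=b^i+G^iy\quad(i=1,2),\\
&&& x^1,\ x^2,\ y\ge 0 .
\end{aligned}
$$

For fixed $y$ the program separates into two subproblems. Each of them divides the space of $y$ into *critical regions*, on which one basis stays optimal. Let there be $N_1$ and $N_2$ regions, and put $N=N_1+N_2$.

In one *cycle* of the algorithm of Aonuma [2], a coupling problem finds the best $y$ for the present pair of bases. Every subproblem that can contribute an improvement then changes its basis. Aonuma observed that few cycles were needed, and sometimes fewer than with a restricted version modelled on Beale's method [3]. His proof of termination counts pairs of bases, which gives the bound $N_1N_2$.

We ask whether the complexities of the two stages add or multiply, and whether changing both bases at once affects the answer. Under the non-degeneracy and boundedness assumptions of Section 2, and with bases kept optimal for their subproblems, the answers are as in Table 1.

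**Table 1. Worst-case Number of Cycles**

| Linking variables | All improvable stages changed | First improvable stage changed |
|---|---|---|
| $m=1$ | $\Theta(N)$ | $\Theta(N)$ |
| $m=2$ | $\Theta(N\log N)$ | $\Theta(N^2)$ |
| $m\ge3$ | $\Theta(N^2)$ | $\Theta(N^2)$ |

The worst case is taken over programs, starting bases and the choices left open by the algorithm. The main result is the entry $\Theta(N\log N)$. Its upper bound holds for all those choices, and its lower bound comes from a sequence of cycles in which no choice arises. The number $N$ may be large compared with the size of the data. The table measures the additional cost of coupling two given stages.

Related methods have been studied more recently. Guo, Bose and Tong [8] use critical region exploration to coordinate power systems. Černý, Hladík and Rada [5] optimize a convex function cell by cell on a hyperplane arrangement. They bound the iterations by the number of cells and ask whether that bound can be reduced. These methods select the next cell differently, and our theorems do not cover them. Borgwardt, Grewe and Lee [4] prove a quadratic bound for the diameter of a 2-sum of polyhedra, which concerns shortest paths rather than the path of an algorithm. For the algorithm considered here we know of no earlier worst-case bound better than the number of pairs of regions.

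Our approach is to recognize that, for $m=2$, changing both bases makes the algorithm follow a level in an arrangement of segments. Dey's bound [6] for a level of $n$ arbitrary segments is $O(n^{4/3})$, and a recent preprint [10] gives a power saving for halving lines. We exploit the fact that segments from the same stage do not cross. The closest results under such a hypothesis concern tangencies. Two families of pairwise disjoint $x$-monotone curves have $\Theta(n\log n)$ tangencies in the worst case [9], [11], and only $O(n)$ if any two curves meet at most once [1]. We count crossings on a level, and here the logarithm is needed even for straight segments.

The algorithm is stated in Section 2 and the upper bound is proved in Section 3. Section 4 constructs the worst-case problems. The final section treats levels of segments and programs with more than two submodels.

## 2. The Two-level Algorithm.

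Let each $A^i$ have full row rank. Let $D$ be the set of $y\ge0$ for which both subproblems are feasible, and let $Z(y)$ be the optimal value of [P] for fixed $y\in D$. A basis $B$ of stage $i$ is *critical* if it is dual feasible and its *region*

$$R(B)=\{y\ge0:\ B^{-1}(b^i+G^iy)\ge0\}$$

meets $D$. We write $N_i$ for the number of critical bases of stage $i$.

A *cell* is a non-empty set $R(B_1)\cap R(B_2)$, with one critical basis from each stage. Its *rows* are the affine functions of $y$ that define it. These are the components of $y$, which we assign to stage 0, and the basic variables of stages 1 and 2. We assume throughout:

**(A1)** $D$ is non-empty and bounded, $Z$ is finite on $D$, and every non-basic variable of a critical basis has a non-zero reduced cost.

**(A2)** At each point of a cell, the vanishing rows have linearly independent gradients.

**(A3)** $Z$ is not constant on any edge of a cell.

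The function $Z$ is continuous and concave on $D$, and affine on each cell. Every cell is $m$-dimensional and has a unique maximizer of $Z$. The maximizers on $D$ therefore form a finite convex set, that is, a single point.

By (A1), each subproblem has a unique optimal solution at every point of its regions. Hence, for distinct critical bases $B,B'$ of one stage, $R(B)\cap R(B')$ is the face of $R(B)$ on which the variables of $B\setminus B'$ vanish. This face is proper by (A2). Thus the regions of one stage have disjoint interiors and meet face to face.

The *coupling problem* maximizes $Z$ over the present cell. We call its solution $v$ a *stop*. Exactly $m$ rows vanish at $v$. Their negatives, grouped by stage, are affine coordinates $\lambda=(\lambda^0,\lambda^1,\lambda^2)$ for $y$. On the cell we have $Z=Z(v)+\rho'\lambda$ with $\rho>0$.

Let $\bar x^i$ be the non-basic variables of stage $i$, let $\hat c^i>0$ be their reduced costs, and let $\hat A^i_\Gamma$ be their tableau coefficients in the vanishing rows. Every feasible solution of [P] satisfies $\lambda^0\le0$ and $\hat A^i_\Gamma\bar x^i+\lambda^i\le0$. Its objective value is

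$$
Z(v)+\rho^{0\prime}\lambda^0+\sum_{i=1}^2\bigl(\rho^{i\prime}\lambda^i-\hat c^i\bar x^i\bigr).\tag{2.1}
$$

As in [2], put $p^i=-(\hat c^i+\rho^{i\prime}\hat A^i_\Gamma)$. Stage $i$ is *improvable* if some $p^i_j$ is positive. Let $E_i$ be the affine subspace through $v$ on which all blocks of $\lambda$ other than $\lambda^i$ vanish. The next lemma is a geometric form of the optimality test of [2], [3].

**Lemma 1.** *The following are equivalent for $i=1,2$.*

*(a) Stage $i$ is improvable.*

*(b) $Z(y)>Z(v)$ for some $y\in E_i\cap D$.*

*(c) Some critical basis of stage $i$ has $v$ in its region and contains a variable with $p^i_j>0$.*

*If neither stage is improvable, $v$ is optimal. If one or both bases are replaced as in (c), the new cell contains $v$ and a better point.*

**Proof:** In (2.1) the term of stage 0 is non-positive, and the term of stage $i$ is at most $p^i\bar x^i$. This proves the optimality statement.

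Suppose $p^i_j>0$, and let $a_j$ be the corresponding column of $\hat A^i_\Gamma$. Put $\bar x^i_j=\tau$ and $\lambda^i=-\tau a_j$, leaving the other non-basic variables and blocks of $\lambda$ at zero. For small $\tau>0$ this solution is feasible and gains $\tau p^i_j$, so (a) implies (b). Apart from $\bar x^i_j$, it uses only subproblem variables that are positive at $v$. These belong to every critical basis of their stage whose region contains $v$. This proves the last statement.

Suppose (b) holds. By concavity, all points of $(v,y]$ are better than $v$. The region of some critical basis $B'$ of stage $i$ contains an initial part of $[v,y]$. On this part the terms of the other stages in (2.1) are non-positive. Hence the basic solution of $B'$ has $p^i\bar x^i>0$ there, except at $v$, which gives (c). Clearly (c) implies (a). ∎

**Algorithm.**

*Step 0.* Choose a pair of critical bases whose regions meet.

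*Step 1.* Solve the coupling problem. This counts as one cycle.

*Step 2.* If neither stage is improvable, terminate.

*Step 3.* In every improvable stage, replace the basis by any basis as in Lemma 1(c). Go to Step 1.

In the *Beale-like variant*, Step 3 is applied only to the first improvable stage.

**Notes:**

1) This is the algorithm of [2] in the form of its Note 2, with the basis of each direction-finding problem chosen to be optimal for the subproblem. Aonuma also allows non-optimal intermediate bases, and our upper bound is not asserted for such runs. Retaining his re-optimization steps at most doubles the count, provided that an already optimal basis is kept.

2) In all examples of Section 4, every basis that is feasible at a point of $D$ is critical. The restriction in Note 1 therefore plays no part in the lower bounds.

3) No cell is used twice, so both versions take at most $N_1N_2\le N^2/4$ cycles. For $m=1$ the cells are intervals, and there are at most $N-1$ of them.

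## 3. An Upper Bound for Two Linking Variables.

We begin with a counting lemma. A *strand* is a continuous real function on an open interval, coloured red or blue. Two functions *meet* at $t$ if they are defined and equal there.

Let $\gamma$ be a further continuous function on an open interval. A *passage* is an argument at which $\gamma$ meets one red and one blue strand, one going from below $\gamma$ to above it and the other from above to below. These two strands are *partners* at the passage.

**Lemma 2.** *Let $n\ge1$ strands be given. Suppose that strands of the same colour never meet, that strands of different colours meet at most once, and that $\gamma$ meets strands only at passages. Then there are at most $4n\log_2n$ passages.*

**Proof:** The number $L$ of passages is at most $n^2/4$. Assume $L\ge1$, discard the strands that never meet $\gamma$, and let the passages be $t_1<\dots<t_L$. Let $\alpha(u)$ and $\omega(u)$ be the indices of the first and last passages of a strand $u$. A *gap* is a triple $(u;k,l)$ in which $k<l$ are the indices of two consecutive passages of $u$. Its length is $l-k$. There are $2L-n$ gaps.

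Let $w$ and $w'$ be the partners of $u$ at the ends $k$ and $l$ of a gap. They are distinct and have the same colour. We claim that

$$\omega(w)<l\quad\text{or}\quad\alpha(w')>k.\tag{3.1}$$

Otherwise both are defined on $[t_k,t_l]$. By symmetry, let $u>\gamma$ on $(t_k,t_l)$. Then $w<u$ just after $t_k$, and hence on $(t_k,t_l]$. Likewise $w'<u$ on $[t_k,t_l)$. Consequently

$$w'(t_k)<u(t_k)=w(t_k),\qquad w(t_l)<u(t_l)=w'(t_l).$$

So $w$ and $w'$ meet, a contradiction.

Call the gap *left* if $\omega(w)<l$, and *right* otherwise. The *successor* of a left gap is the gap of $w$ that begins at $k$, if there is one. The successor of a right gap is the gap of $w'$ that ends at $l$, if there is one. By (3.1), a successor is strictly shorter than its predecessor.

A gap $(u;k,l)$ has at most one left predecessor, and its existence implies $\omega(w)>l$. It has at most one right predecessor, and its existence implies $\alpha(w')<k$. By (3.1) it cannot have both. The gaps therefore fall into disjoint chains of successors.

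A left gap without a successor has $k=\omega(w)$ and is determined by $w$. A right gap without a successor is similarly determined by $w'$. So there are at most $2n$ chains. We now count three kinds of gaps.

(i) At most $2n$ gaps begin a chain.

(ii) In each chain, at most $\log_2L$ gaps have at most half the length of their predecessors. This accounts for at most $2n\log_2L$ gaps.

(iii) Let $(w;k,l')$ be the successor of a left gap $(u;k,l)$, and let it be more than half as long. Then $l'-k>l-l'\ge\omega(w)+1-l'$, so that

$$\omega(w)+1-k>2\bigl(\omega(w)+1-l'\bigr).$$

As $r$ runs through the passage indices of $w$, the quantity $\omega(w)+1-r$ decreases within $[1,L]$. Hence each $w$ has at most $\log_2L$ such gaps. Successors of right gaps are treated in the same way, using $r+1-\alpha(w)$. This accounts for at most $2n\log_2L$ gaps.

Altogether $2L-n\le2n+4n\log_2L$. Since $\log_2L\le2\log_2n-2$, the lemma follows. ∎

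Now let $m=2$. A *wall* is a one-dimensional intersection of two regions of the same stage. We colour the walls of stage 1 red and those of stage 2 blue. The adjacency graph of the regions of one stage is simple and planar, so there are at most $3N$ walls.

Let $W$ be a wall that meets $D$. The set $W\cap D$ is a union of vertices and edges of cells. By (A3) and concavity, $Z$ has a unique maximizer on it and is strictly monotone on each side of that point. We call this maximizer and the endpoints of $W\cap D$ *special points*. There are at most $9N$ special points.

**Lemma 3.** *Let $v$ be a stop that is neither special nor the last. Then a red and a blue wall cross transversally at $v$, dividing a neighbourhood of $v$ into four quadrants that belong to four cells. The algorithm moves from the quadrant bounded by the two half-walls on which $Z$ decreases to the opposite quadrant, bounded by the two on which $Z$ increases.*

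**Proof:** The regions of a stage that contain $v$ cover a neighbourhood of $v$ in the convex feasible domain of that stage. So if two of them contain $v$, then $v$ lies on a wall of that stage.

Some stage, say stage 1, changes its basis at $v$. Thus $v$ lies on a wall $W_1$ of stage 1, and it lies in the relative interior of $W_1\cap D$ because it is not special. As regions meet face to face, only the two regions along $W_1$ contain $v$ in this stage.

The present rows of stages 0 and 1 are non-negative on $W_1$. Those that vanish at $v$ therefore vanish along $W_1$. By (A2) there is just one, the row of stage 1 that defines the wall. The other vanishing row belongs to stage 2, and it changes sign at $v$ along $W_1$.

Since $W_1$ continues inside $D$, a second region of stage 2 contains $v$. Hence $v$ is also in the relative interior of $W_2\cap D$ for a wall $W_2$ of stage 2. The two walls are transversal by (A2).

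The line $E_1$ contains $W_2$, and $E_2$ contains $W_1$. Since $v$ is not special, $Z$ is strictly monotone near $v$ on both walls. By Lemma 1 both stages are improvable, and each has only one other basis available. The algorithm therefore moves to the opposite quadrant. Finally, $Z$ decreases along the sides of the old quadrant because $v$ maximizes it on the old cell. ∎

To apply Lemma 2 we shall use the objective value as the argument $t$. Some care is needed because the stops may wind around the optimum many times.

**Theorem 1.** *Let $m=2$ and assume (A1)–(A3). Every run of the algorithm of Section 2 takes $O(N\log N)$ cycles.*

**Proof:** Let the stops be $v_1,\dots,v_L$, where $L\ge3$ and $o=v_L$ is the optimum. Both $v_{k-1}$ and $v_k$ lie in the $k$-th cell. Join them by two segments through an interior point of that cell at which $Z$ takes an intermediate value. This gives a polygonal path $\Pi$ along which $Z$ strictly increases. It meets walls only at stops.

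Choose a closed ray $\Lambda$ from $o$ that contains no other stop and is parallel to no wall and to no segment of $\Pi$. From each set $W\cap D$ delete all special points and the intersection with $\Lambda$. Call the remaining open segments *pieces*. A point lies in the relative interior of at most one wall of each colour, so the number of pieces is

$$M\le3N+2\cdot9N+3N=24N.$$

Pieces of the same colour are disjoint. Pieces of different colours have at most one common point, by (A2). On each piece $Z$ is strictly monotone.

By concavity, $Z$ strictly decreases along every ray from $o$. A point of $D\setminus\{o\}$ is thus determined by $t=Z(y)$ and its polar angle $\theta$ about $o$, measured from $\Lambda$. Each piece becomes a continuous function $\theta(t)$ with values in $(0,2\pi)$. For each integer $q$, the translates of these functions by $2\pi q$ are the *strands of sheet $q$*. Let $\gamma(t)$, for $Z(v_1)<t<Z(o)$, be a continuous choice of the polar angle along $\Pi$.

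The function $\gamma$ meets strands exactly at the non-special stops among $v_2,\dots,v_{L-1}$. Near such a stop, $y\mapsto(t,\theta)$ is a homeomorphism onto an open set. By Lemma 3, two half-walls extend to smaller $t$ and two to larger $t$, and $\Pi$ runs between the first two and then between the other two. The colours alternate around the stop, so the red and blue strands exchange their order. Each of these stops is therefore a passage.

It remains to bound the number $n$ of strands that meet $\gamma$. Let $\tau_1$ be the first argument at which $\gamma\in2\pi\mathbb Z$. If there is none, then $n\le M$. Otherwise let $\tau_{l+1}$ be the first $t>\tau_l$ with $|\gamma(t)-\gamma(\tau_l)|=2\pi$, for as long as one exists. The sequence is finite, because $\Pi$ meets $\Lambda$ finitely often.

Before $\tau_1$, the function $\gamma$ stays in one sheet. From $\tau_l$ until the next term, or until the end, it stays within two sheets. A piece defined somewhere in that interval is either defined at $\tau_l$ or begins in the interval. If $a_l$ pieces are defined at $\tau_l$, it follows that

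$$n\le M+2\Bigl(M+\sum_la_l\Bigr).\tag{3.2}$$

Let $l\ge2$, and suppose by symmetry that $\gamma(\tau_l)=\gamma(\tau_{l-1})+2\pi$. Consider the sheet between these two values, and count its strands that lie below $\gamma(t)$. The count is $0$ at $\tau_{l-1}$ and $a_l$ at $\tau_l$. A passage causes no net change, since the partners lie in the same sheet and cross $\gamma$ in opposite directions. The count can therefore grow only when a strand begins.

Hence $a_l$ is at most the number of pieces that begin in $[\tau_{l-1},\tau_l)$. Together with $a_1\le M$, this gives $\sum_la_l\le2M$, and (3.2) gives $n\le7M\le168N$. By Lemma 2,

$$L\le9N+2+672N\log_2(168N).\qquad∎$$

## 4. Worst-case Problems.

We first show that the logarithm in Theorem 1 is necessary.

A *marked arrangement* consists of lines $y_2=\ell_a(y_1)$ $(a=1,\dots,n)$, no three concurrent, and marks $s_1<\dots<s_n$. We require that any two lines $a<b$ cross at an abscissa in $(s_a,s_b)$. The *rank* of a crossing is one plus the number of lines strictly below it.

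The following doubling is in the spirit of the classical $n\log n$ construction of Erdős, Lovász, Simmons and Straus [7]. The additional property we need is the existence of the marks.

**Lemma 4.** *For $n=2^j$ there is a marked arrangement of $n$ lines with at least $jn/3$ crossings of rank $k_j=(2^j-(-1)^j)/3$.*

**Proof:** Start with one line. Given the arrangement for $n=2^j$, rescale the abscissa $\xi$ so that all marks lie in $(-1,1)$. For small $\varepsilon>0$, take the two groups of lines

$$\xi-\varepsilon\ell_a(\xi+2)\ \text{ with marks }s_a-2,\qquad -\xi-\varepsilon\ell_a(\xi-2)\ \text{ with marks }s_a+2.$$

Crossings within the first group occur over $(-3,-1)$, below the whole second group. Crossings within the second occur over $(1,3)$, below the whole first group. Crossings between the groups occur near $\xi=0$. So this is again a marked arrangement.

Each group is an inverted copy of the old arrangement. An old crossing of rank $k_j$ therefore gives two of rank $n-k_j=k_{j+1}$. Over $[-1,1]$ the order within each group is fixed. The $r$-th lowest line of the first group crosses the $r'$-th lowest of the second with rank $r+r'-1$. Since $1\le k_{j+1}\le n$, exactly $k_{j+1}$ of these crossings have rank $k_{j+1}$.

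The number $V_j$ of crossings of rank $k_j$ thus satisfies $V_0=0$ and $V_{j+1}=2V_j+k_{j+1}$. Hence

$$\frac{V_j}{2^j}=\sum_{r=1}^j\frac{k_r}{2^r}=\frac j3-\frac13\sum_{r=1}^j\Bigl(-\frac12\Bigr)^r\ge\frac j3.\qquad∎$$

At a crossing, the open faces of the arrangement that lie between the two lines, immediately to the left and right, are called its *left face* and *right face*. The next lemma reproduces all crossings of a marked arrangement with two convex functions of linear size.

**Lemma 5.** *Given a marked arrangement of $n$ lines, there are families $\Phi_1,\Phi_2$ of $n+1$ affine functions each, and a member $\varphi_i^Q\in\Phi_i$ for each open face $Q$ and each $i$, with the following property. For every crossing, with left face $Q$ and right face $Q'$, there is a point $v^*$ such that:*

*(i) for $i=1,2$, exactly two members of $\Phi_i$ attain the maximum at $v^*$, namely $\varphi_i^Q$ and $\varphi_i^{Q'}$;*

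*(ii) the inequalities $\varphi_i^Q\ge\varphi_i^{Q'}$ $(i=1,2)$ define a pointed wedge with apex $v^*$, and $v^*$ is the unique maximizer of $y_1$ on it.*

**Proof:** Put $g_a(y)=y_2-\ell_a(y_1)$ and $P_a=(s_a,\ell_a(s_a))$. The point $P_a$ lies on no line other than line $a$.

*Two decision trees.* Build a binary tree $T_1$ from a single leaf. For $a=1,\dots,n$ in turn, replace the leaf reached by $P_a$ with a node $a$ that tests the sign of $g_a$. Build $T_2$ in the same way in the order $n,\dots,1$. Each tree has $n+1$ leaves, and each open face determines a leaf in each tree.

Let $U_a$ be the open convex set of points that strictly satisfy all tests leading to node $a$ of $T_1$. It contains $P_a$. The ancestors of $a$ have smaller indices, so their lines cross line $a$ to the left of $s_a$. Hence $U_a$ contains all of line $a$ to the right of $P_a$.

Let $v$ be the crossing of lines $a<b$, with left face $Q$ and right face $Q'$. The four faces at $v$ agree in all signs except those of $g_a$ and $g_b$. Since $v\in U_a$, all four reach node $a$ of $T_1$, and $Q$ and $Q'$ separate there.

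Suppose that one of the four faces also reaches node $b$. Then $b$ is a descendant of $a$, on the branch containing $P_b$. This is the branch of $Q'$, because $P_b$ lies on line $b$ to the right of $v$. Moreover, $v$ is on the boundary of $U_b$, so it is the left endpoint of the interval in which line $b$ meets $U_b$. For each $b$ there is thus at most one such crossing. We call it the *left exception* of $b$. Its abscissa is less than $s_b$.

Symmetrically, $Q$ and $Q'$ separate at node $b$ of $T_2$, and a face at $v$ can reach node $a$ of $T_2$ only on the branch of $Q$. For each $a$ this happens at no more than one crossing, the *right exception* of $a$. Its abscissa exceeds $s_a$.

*Removing the exceptions.* For each line $c$ choose an affine function $e_c(y_1)$ as follows. At the left exception of $c$, if there is one, $e_c$ has the sign of $g_c$ on the right face of that crossing. At the right exception, if there is one, $-e_c$ has the sign of $g_c$ on the left face. The two abscissae differ, so this is possible.

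For small $\eta>0$, use the tests $g_c^1=g_c+\eta e_c$ in $T_1$ and $g_c^2=g_c$ in $T_2$, keeping the assignment of leaves to faces. For the crossing $v$ above, let $\tilde v$ solve $g_a^1=g_b^2=0$. Tests with indices other than $a,b$ have the same signs at $\tilde v$ as the original tests at $v$. Also

$$g_b^1(\tilde v)=\eta e_b(\tilde v_1),\qquad g_a^2(\tilde v)=-\eta e_a(\tilde v_1).$$

Consequently, in each tree, $\tilde v$ strictly satisfies every test on the paths to the leaves of $Q$ and $Q'$, except at the node where these paths separate. For small $\eta$, the point $\tilde v$ is also the unique rightmost point of the wedge given by the signs of $Q$ at the two separating nodes. Fix $\eta$ small enough for all crossings.

*The affine functions.* We use the familiar device of rapidly decreasing weights. Assign to each leaf of $T_i$ the function

$$\varphi=\sum_c\delta^{d(c)}\sigma_c\,g_c^i.$$

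Here $c$ runs over the nodes on the path to the leaf, $d(c)$ is the depth of $c$, and $\sigma_c=\pm1$ is the sign of the branch taken. These functions form $\Phi_i$.

If the paths of $Q$ and $Q'$ separate at $c$, and $\sigma_c$ is the sign taken by $Q$, then

$$\frac{\varphi_i^Q-\varphi_i^{Q'}}{2\delta^{d(c)}}\longrightarrow\sigma_cg_c^i\qquad(\delta\downarrow0).$$

So the two lines $\varphi_i^Q=\varphi_i^{Q'}$ cross at a point $v^*$ that tends to $\tilde v$, and (ii) holds for small $\delta$.

The path to any other leaf departs from the union of the two paths at a node $c'$ whose test is strictly satisfied at $\tilde v$. At $v^*$, the function of this leaf is smaller than the common value of $\varphi_i^Q$ and $\varphi_i^{Q'}$ by

$$2\delta^{d(c')}\bigl(|g_{c'}^i(\tilde v)|+o(1)\bigr)>0.$$

This proves (i). One sufficiently small $\delta$ serves all crossings. ∎

In the programs below, $D$ is a box $0\le y\le K$. The upper bounds are imposed by equations $w^1=K-y$, $w^1\ge0$, in stage 1. One can also add $w^2=\mathbf 1+y$ to stage 2 and express all other occurrences of $y$ through $w^1$ and $w^2$. This changes no cell and puts the programs in the staircase form of [2].

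**Theorem 2.** *For every $n=2^j\ge2$ there is a program satisfying (A1)–(A3), with $m=2$ and $N\le2n+2$, and a starting cell from which every run of the algorithm takes more than $\frac13n\log_2n$ cycles.*

**Proof:** Apply Lemma 5 to the arrangement of Lemma 4. Translate the plane and choose the box so that all points $v^*$ are in its interior. Add a common constant to the functions so that they are positive on the box. Take $c^0y=y_1$, and let stage $i$ be

$$\text{Maximize }-\varepsilon z_i\quad\text{s.t.}\quad z_i-x_\varphi=\varphi(y)\ \ (\varphi\in\Phi_i),\qquad z_i,\ x_\varphi\ge0.$$

A basis that is feasible at a point of the box has exactly one non-basic variable $x_\varphi$, with reduced cost $\varepsilon$. Within the box, its region is the set on which $\varphi$ is maximal in $\Phi_i$. Thus (A1) holds, $N_i\le n+1$, and

$$Z(y)=y_1-\varepsilon\max_{\varphi\in\Phi_1}\varphi(y)-\varepsilon\max_{\varphi\in\Phi_2}\varphi(y).$$

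The conclusions of Lemma 5 persist under small perturbations. A violation of (A2) would impose one of finitely many non-trivial linear equations on the constant terms of the functions. We perturb these terms to avoid all such equations.

Let $v_1,\dots,v_V$ be the crossings of rank $k_j$, from left to right. The set strictly between the $k_j$-th and $(k_j+1)$-th lowest lines consists of faces $Q_0,\dots,Q_V$, where $Q_{r-1}$ and $Q_r$ are the left and right faces of $v_r$. Let $C_r$ be the cell on which $\varphi_1^{Q_r}$ and $\varphi_2^{Q_r}$ are maximal.

Near $v_r^*$, the cell $C_{r-1}$ coincides with the wedge in Lemma 5(ii). For small $\varepsilon$, its stop is therefore $v_r^*$. Neither wall through $v_r^*$ is vertical, so $Z$ increases to the right along both. Both stages are improvable by Lemma 1, and by Lemma 5(i) the next cell must be $C_r$.

A run from $C_0$ thus visits $C_0,\dots,C_V$. Only finitely many strict inequalities on the objective were used. Hence a final small generic perturbation of $c^0$ gives (A3) without changing this part of the run. ∎

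For the remaining lower bounds we represent a term $-\varepsilon|g(y)|$ by an equation $u-u'=g(y)$, with $u,u'\ge0$ and objective $-\varepsilon(u+u')$. A basis then chooses a sign for each term, and every basis is dual feasible with reduced costs $2\varepsilon$.

If $g$ does not vanish at a stop, its non-basic variable has $p_j^i<0$. If $g$ vanishes, the proof of Lemma 1 shows that $p_j^i$ is the rate of change of $Z$ on crossing $g=0$ while the other vanishing rows stay zero. When this rate is positive, we say that *reversing $g$ is profitable*.

For $m=1$, take $Z=y-\varepsilon\sum_{i=1}^n|y-i|$ on $[0,n+1]$, with $\varepsilon$ small. A run from the leftmost cell visits all $n+1$ cells. This completes the first line of Table 1.

**Theorem 3.** *For every $n\ge1$ there are programs satisfying (A1)–(A3), and starting cells, for which:*

*(a) $m=2$, $N=2n+2$, and the Beale-like variant takes at least $n(n+1)$ cycles;*

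*(b) $m=3$, $N=3n+3$, and the algorithm takes at least $n(n+1)$ cycles if each improvable stage enters only its variable of least index with $p_j^i>0$.*

*Both statements extend to all larger $m$.*

**Proof:** Put $H=n+1$, and let $0\le y_1\le(2n+2)H$ and $0\le y_2\le H$. For $j=1,\dots,n$ define

$$h_j=\begin{cases}y_1-2jH-y_2&(j\text{ odd}),\\ y_1-2jH-(H-y_2)&(j\text{ even}).\end{cases}$$

The zero sets of the $h_j$ are disjoint within the box. We take $c^0y=y_1$ and $\varepsilon$ small.

(a) Give stage 1 the terms $-\varepsilon|y_2-i|$ for $i=1,\dots,n$, and stage 2 the terms $-\varepsilon|h_j|$. Let $C(i,j)$ be the cell on which $i\le y_2\le i+1$ and exactly $h_1,\dots,h_j$ have the positive sign.

For $j<n$, the stop of this cell lies on $h_{j+1}=0$. It has $y_2=i+1$ if $j$ is even, and $y_2=i$ if $j$ is odd. If $0<y_2<H$ at the stop, reversing the vanishing term of stage 1 is profitable, and the variant changes only that stage. If $y_2\in\{0,H\}$, only stage 2 is improvable, and $h_{j+1}$ is reversed. The run is therefore

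$$C(0,0),\,C(1,0),\dots,C(n,0),\ C(n,1),\dots,C(0,1),\ C(0,2),\dots\tag{4.1}$$

It includes all $n(n+1)$ cells with $j<n$.

(b) Add $0\le y_3\le2$ and put $z=y_3-1$. Give stage 1 the terms $-\varepsilon|g_i|$, where

$$g_i=y_2-i-(-1)^iz/4\qquad(i=1,\dots,n).$$

Give stage 2 the term $-\varepsilon|z|$, whose variables are numbered first, and the terms $-\varepsilon|h_j|$. Then $N_1=n+1$ and $N_2=2n+2$.

Now let $C(i,j)$ be the cell on which exactly $g_1,\dots,g_i$ among the $g$'s and $h_1,\dots,h_j$ among the $h$'s have the positive sign, and $(-1)^iz\ge0$. On this cell

$$i+|z|/4\ \le\ y_2\ \le\ i+1-|z|/4,$$

except that the lower bound is $0$ when $i=0$ and the upper bound is $H$ when $i=n$. For $j<n$, maximizing $y_1$ requires $h_{j+1}=0$, with $y_2$ as large as possible for even $j$ and as small as possible for odd $j$.

Suppose the relevant bound on $y_2$ comes from some $g_r$. Then the stop has $z=0$, and reversing $g_r$ is profitable as in (a). Reversing $z$ is profitable too, since $y_1$ increases at rate $1/4$ across $z=0$ along the line $g_r=h_{j+1}=0$. Stage 1 reverses $g_r$, and by the least-index rule stage 2 reverses $z$. The next cell is $C(i+1,j)$ for even $j$ and $C(i-1,j)$ for odd $j$.

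Suppose instead that the relevant bound is $y_2=0$ or $y_2=H$. On the intersection of this side with $h_{j+1}=0$, the coordinate $y_1$ is constant and

$$Z=\text{const}-\varepsilon\Bigl(|z|+\sum_r|g_r|\Bigr).$$

All $g_r$ have the same sign there, so the slope of $\sum_r|g_r|$ in $z$ has absolute value at most $1/4$. Hence the stop again has $z=0$, and reversing $z$ strictly decreases $Z$. Only the reversal of $h_{j+1}$ is profitable, and the next cell is $C(i,j+1)$. The run is again (4.1).

It remains to check the assumptions. Condition (A1) is clear. At any point, at most one row vanishes in each of the following classes:

- the $h_j$ and the bounds on $y_1$;
- the terms of stage 1 and the bounds on $y_2$;
- in (b), the term $z$ and the bounds on $y_3$.

Gradients from different classes form a triangular system, which gives (A2). A small generic perturbation of $c^0$ gives (A3) and preserves the runs. For larger $m$, add linking variables in $[0,1]$ with objective coefficient $-1$. They are zero at every stop. ∎

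In (b), the column of each candidate in Aonuma's direction-finding problem is a negative unit vector. The simplex method with the least-index rule therefore detects unboundedness at the first candidate, and Step 4 of [2] enters exactly that variable. So (4.1) is also a run of the original procedure in the form of its Note 2. We do not claim that every pivoting rule is slow on this program.

Theorems 1–3 and Note 3 of Section 2 establish the remaining entries of Table 1.

## 5. Levels of Segments and More than Two Submodels.

The preceding lemmas also settle a question about segments alone. For a crossing of two segments, the rank is again one plus the number of segments passing strictly below it.

**Corollary 1.** *Consider $n$ non-vertical, non-overlapping red and blue segments, those of the same colour being disjoint. Assume that the abscissae of the endpoints differ from each other and from those of the crossings. Then there are $O(n\log n)$ crossings of any given rank $k$, and this order is attained for suitable segments and $k$.*

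**Proof:** We may assume $k<n$. Add $k+1$ long horizontal red segments above all the others. Let $\gamma$ be the mean of the $k$-th and $(k+1)$-th lowest segments. Away from the abscissae of endpoints, $\gamma$ is continuous and meets the segments exactly at the crossings of rank $k$. These are passages.

At an endpoint, positions in the vertical order shift by at most one. Bridge any jump of $\gamma$ linearly over a short interval. The bridge meets at most two segments, and we erase these over that interval. This leaves $O(n)$ strands, and Lemma 2 gives the upper bound.

For the lower bound, cut each line of Lemma 4 near its mark. Colour the left part blue and the right part red, and truncate both beyond all crossings. Lines $a<b$ then cross on the red part of $a$ and the blue part of $b$, and all ranks are preserved. ∎

Finally, Theorem 1 does not extend to an unbounded number of submodels sharing the same two linking variables. Take any $n$ non-vertical lines $g_a=0$ in general position, and a box containing all crossings in its interior. Let $c^0y=y_1$, and give submodel $a$ the single term $-\varepsilon|g_a|$, so that there are $2n$ regions in all.

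For small $\varepsilon$, the stop of the left face of a crossing is that crossing. Both submodels concerned are improvable there, and changing both leads to the right face. The algorithm can thus be made to visit all crossings of any one rank. By the dual form of Tóth's theorem [12], there are such arrangements with at least $n\exp(c\sqrt{\log n})$ crossings of one rank, for a constant $c>0$ and arbitrarily large $n$. This exceeds every constant multiple of $n\log n$. We have not determined the worst case for a fixed number of submodels greater than two.
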